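\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Hypothesis}{Hypothesis}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sb}{\mathbb S}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Ac}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Optimal switching and obliquely reflected BSDEs with a continuum of modes and random terminal time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
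We solve systems of obliquely reflected backward stochastic differential equations, up to a possibly infinite stopping time, when the modes form an arbitrary separable metric space. The switching cost is deterministic, independent of time, nonnegative, uniformly continuous and satisfies the triangle inequality. It need not be bounded away from zero. The data are square integrable, and bounded and uniformly continuous in the mode. The generator of a mode is Lipschitz, with time-integrable coefficients, in all the values and in its own martingale integrand. In this setting the Skorokhod condition no longer determines the solution, and we replace it by an inequality of Lewy--Stampacchia type. Existence follows by penalization. Uniqueness follows from a verification theorem, under an assumption which for compact sets of modes is the absence of free loops. For compact sets of modes, without free loops or fixed costs, we prove that the Skorokhod condition gives uniqueness for all data if and only if the set is countable. As an application we characterize the value of non-Markovian, non-convex singular control problems.
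\end{abstract}

\noindent{\bf Key Words.} Backward stochastic differential equations; Oblique reflection; Infinitely many modes; Random terminal time; Optimal switching; Singular control.

\medskip
\noindent{\bf AMS Subject Classifications.} 60H10, 93E20.

\section{Introduction}

This paper extends the existence and uniqueness theorems of Aazizi and Fakhouri \cite{AF} from finitely many modes to a separable metric space $(\Lambda,\rho)$ of modes. Let $\tau\le\infty$ be a stopping time, and let $C(a,b)\ge0$ be the cost of switching from $a$ to $b$. We consider the system of reflected backward stochastic differential equations (RBSDEs)
\begin{equation}\label{sys}
\left\{\begin{aligned}
&Y^a_t=\xi(a)+\int_{t\wedge\tau}^\tau f(s,a,Y_s,Z^a_s)\,ds+\int_{t\wedge\tau}^\tau dK^a_s-\int_{t\wedge\tau}^\tau Z^a_s\,dW_s,\\
&Y^a_t\ge Y^b_t-C(a,b),\qquad a,b\in\Lambda,\quad t\ge0,
\end{aligned}\right.
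\end{equation}
where $Y_s=(Y^b_s)_{b\in\Lambda}$ and each $K^a$ is nondecreasing. A forward diffusion, as in \cite{AF}, is included in the randomness of $\xi$ and $f$. For finite $\Lambda$ the system is completed by the Skorokhod condition
\begin{equation}\label{sko}
dK^a\ \text{is carried by}\ \{t:\ Y^a_t=Y^b_t-C(a,b)\text{ for some }b\ne a\}.
\end{equation}

Scalar RBSDEs go back to El Karoui et al.\ \cite{EK}. On a finite horizon, \eqref{sys}--\eqref{sko} was solved by Hu and Tang \cite{HT}, Hamad\`ene and Zhang \cite{HZ}, and Chassagneux, Elie and Kharroubi \cite{CEK}; see \cite{CR} for more general reflections. Unbounded horizons are treated in \cite{EA,AF,Kl,EFO}. All these works have finitely many modes. Infinite families of RBSDEs occur in impulse control \cite{Pe}, where each intervention costs at least a positive constant. For a general set of modes, Fuhrman and Morlais \cite{FM} do not solve the system: they represent the switching value by the minimal solution of one constrained BSDE. Singular control has been treated in a similar way \cite{EMP}. We know of no existence and uniqueness theorem for the system itself when the modes form a continuum and the costs are not bounded away from zero.

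The difficulty appears already with zero data. Take $\Lambda=[0,1]$, $C(a,b)=|a-b|$, $\tau=1$, $f=0$ and $\xi=0$. Besides $Y=0$, the function
\[
Y^a_t=(1-t-|a-t|)^+,\qquad 0\le t\le1,
\]
solves \eqref{sys}--\eqref{sko}, because $Y^a$ decreases only when $a<t$ and the switch from $a$ to $b=t$ is active.

The novelty of this paper is a minimality condition that remains effective in this situation. For functions $y,\varphi$ on $\Lambda$ put
\[
G(a,y;\varphi)=\lim_{\eps\downarrow0}\ \sup\big\{(\varphi(b)-\varphi(a))^+:\ y(b)-C(a,b)>y(a)-\eps\big\},
\]
where the supremum of the empty set is $0$. We replace \eqref{sko} by
\begin{equation}\label{ls}
0\le dK^a_t\le G\big(a,Y_t;f(t,\cdot,Y_t,Z^a_t)\big)\,dt,\qquad a\in\Lambda.
\end{equation}
For compact $\Lambda$ this says that mode $a$ is pushed no faster than the largest gain in running profit offered by an active switch. In particular, it then implies \eqref{sko}. Under assumptions (H1)--(H3) of Section 2, and for a uniformly continuous cost satisfying the triangle inequality, we prove the following.
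\begin{enumerate}
\item The system \eqref{sys}, \eqref{ls} has a solution (Theorem \ref{exist}).
\item The solution is unique under Hypothesis \ref{hyp2}, which for compact $\Lambda$ means that $C(a,b)+C(b,a)>0$ for $a\ne b$ (Theorem \ref{unique}). If $f$ depends on $Y_t$ only through $Y^a_t$, it is then the value of the switching problem (Theorem \ref{verif}).
\item If $\Lambda$ is compact, Hypothesis \ref{hyp2} holds and $C$ vanishes on the diagonal, then \eqref{sko} gives uniqueness for all data exactly when $\Lambda$ is countable. In that case \eqref{sko} and \eqref{ls} are equivalent (Theorem \ref{count}).
\end{enumerate}
For finite $\Lambda$ we recover the existence and uniqueness statements of \cite[Theorems 3.1 and 4.1]{AF}. As in that paper, the costs depend neither on time nor on $\omega$.

Bounds of the type \eqref{ls} are known as regularity properties of obstacle problems \cite{LS} and of scalar RBSDEs \cite{EK}. Here the bound defines the solution. We borrow from \cite{HT} the use of the triangle inequality to control the penalty, and the proof of uniqueness by verification. The contraction argument for coupled generators follows \cite{CEK}. Two steps have to be changed. The penalty is estimated for all target modes at once, by a single scalar BSDE. The verification uses strategies that ignore short switches, and \eqref{ls} shows that little is lost in this way.

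Section 2 contains the assumptions and some scalar estimates. Section 3 proves existence, and Section 4 proves the verification and uniqueness theorems. Section 5 applies them to switching and singular control.

\medskip
\noindent{\bf Notations.} $W$ is a $p$-dimensional Brownian motion with augmented filtration $(\Fc_t)$, and $\E_t=\E[\,\cdot\,|\Fc_t]$. The Euclidean norm is $\|\cdot\|$. We fix a dense sequence $\Lambda_*=\{a_1,a_2,\dots\}$ in $\Lambda$ and use the following spaces.
\begin{itemize}
\item $\Uc$: the bounded uniformly continuous functions on $\Lambda$, with the norm $|y|=\sup_a|y(a)|$ and the $\sigma$-field generated by the evaluations.
\item $\bar Q$: the $y\in\Uc$ such that $y\ge\Mc y$, where $\Mc y(a)=\sup_b\{y(b)-C(a,b)\}$.
\item $S^2$: the real adapted processes, continuous on $[0,\infty]$, with $\E\sup_t|X_t|^2<\infty$. Its nondecreasing elements starting from $0$ form $A^2$.
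\item $M^2$: the progressive $\R^p$-valued processes with $\E\int_0^\infty\|Z_t\|^2dt<\infty$.
\item $\Sb^2$: the Banach space of families $Y=(Y^a)_{a\in\Lambda}$ in $S^2$ such that $Y_t(\omega)\in\Uc$ for all $(t,\omega)$ and $\E\sup_t|Y_t|^2<\infty$.
\end{itemize}
A solution is always understood to have $Y\in\Sb^2$ and $(Z^a,K^a)\in M^2\times A^2$ for every $a$. Suprema of continuous functions over open subsets of $\Lambda$, such as those in $\Mc$ and $G$, can be taken along $\Lambda_*$. They are therefore measurable.

\section{Preliminaries}

We make the following assumptions.

\medskip
\noindent{\bf(H1)} The map $f:\R_+\times\Omega\times\Lambda\times\Uc\times\R^p\to\R$ is jointly measurable, with the progressive $\sigma$-field on $\R_+\times\Omega$, and $f(t,\cdot,y,z)\in\Uc$ for all $(t,\omega,y,z)$.

\medskip
\noindent{\bf(H2)} There is a progressive process $\kappa>0$ such that $m_t=\int_0^t\kappa_s\,ds$ is bounded by a constant on $\R_+\times\Omega$, and
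\[
|f(t,a,y,z)-f(t,a,y',z')|\le\kappa_t|y-y'|+\sqrt{\kappa_t}\,\|z-z'\|.
\]

\noindent{\bf(H3)} $\xi$ is $\Fc_\tau$-measurable with values in $\bar Q$, and
\[
\E\Big[|\xi|^2+\int_0^\tau\kappa_t^{-1}|f(t,\cdot,0,0)|^2dt\Big]<\infty .
\]

We set $f=0$ for $t\ge\tau$ and work on $[0,\infty]$. This changes nothing: after $\tau$, \eqref{ls} makes $K^a$ constant, so that $Y=\xi$ and $Z^a=0$. We call $f$ \emph{local} if $f(t,a,y,z)=h(t,a,y(a),z)$ for some function $h$.

\begin{Remark}
In \cite{AF}, $\Lambda$ is finite and the generator is local. It is $u(t)$-Lipschitz, with $u\in L^1\cap L^2$, in $(y,z)$ and in a forward process whose supremum is square integrable. Its value at the origin is square integrable with a weight $e^{\lambda t}$, and assumption (H6) there forces $\lambda>0$. So (H1)--(H3) hold with $\kappa=u+u^2+e^{-\lambda t}$.
\end{Remark}

We recall the scalar theory. Let $\phi(t,x,z)$ be a generator with Lipschitz coefficients $L\kappa_t$ in $x$ and $L\sqrt{\kappa_t}$ in $z$, such that $\E\int_0^\infty\phi(t,0,0)^2\kappa_t^{-1}dt<\infty$. For a terminal value $\vartheta\in L^2$, the BSDE on $[0,\infty]$ has a unique solution $(X,Z)\in S^2\times M^2$. Its distance to the solution for $(\vartheta',\phi')$ is at most a constant times the $L^2$ norm of $|\vartheta-\vartheta'|+\int_0^\infty|\phi-\phi'|(t,X_t,Z_t)dt$. We call this property \emph{stability}. The proof is the usual one \cite{PP,EH}, with the bounded weight $e^{\beta m_t}$.

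Below, $c$ denotes constants that may depend on the data, but not on the mode or on any approximation parameter. An inequality between differentials means that their difference is the differential of a monotone process.

\begin{Lemma}\label{scalar}
Let $X$ be adapted and c\`adl\`ag, with a limit $X_\infty$ and with $X^*=\sup_t|X_t|\in L^2$. Let $\eta$ be progressive and locally square integrable, and let $B$ be adapted and c\`adl\`ag.

(i) Suppose that $B$ is nondecreasing, $\lambda\le\kappa$, $\int_0^\infty|\lambda_t|dt<\infty$, and
\[
-dX_t\le dB_t+(\lambda_tX_t+\sqrt{\kappa_t}\|\eta_t\|)dt-\eta_t\,dW_t .
\]
Then $X_t\le\Nc_t[X_\infty^++B_\infty-B_t]$, where $\Nc_t[\vartheta]=c_0(\E_t\vartheta^{3/2})^{2/3}$ and $c_0$ depends only on the bound of $m$. Moreover,
\begin{equation}\label{doob}
\E\sup_t\Nc_t[\vartheta]^2\le c\,\E\vartheta^2,\qquad\vartheta\ge0.
\end{equation}

(ii) Suppose that $B$ is monotone and $dX_t=-\beta_tdt+dB_t+\eta_tdW_t$, with $|\beta|\le\psi+\sqrt\kappa\|\eta\|$ and $\psi\ge0$. Then
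\[
\E_t\Big[\int_t^\infty\|\eta_s\|^2ds+(B_\infty-B_t)^2\Big]\le c\,\E_t\Big[(X^*)^2+\Big(\int_0^\infty\psi_s\,ds\Big)^2\Big].
\]
\end{Lemma}

\begin{proof}
(i) Apply Girsanov's theorem with the drift $\sqrt\kappa\,\eta/\|\eta\|$, taken to be $0$ where $\eta=0$. Under the new measure, $e^{\int_t^s\lambda}X_s+\int_t^se^{\int_t^u\lambda}dB_u$ is a local submartingale in $s\ge t$. The exponentials are bounded, and the conditional density has a bounded conditional third moment. H\"older's inequality gives the claim. Estimate \eqref{doob} is Doob's inequality in $L^{4/3}$.

(ii) Let $\sigma\ge t$ be a bounded stopping time for which $I=\int_t^\sigma\|\eta\|^2ds$ is bounded. It\^o's formula for $X^2$ and the equation give
\[
\E_tI\le\E_t\Big[(X^*)^2+2X^*\Big(\int_t^\sigma|\beta|ds+|B_\sigma-B_t|\Big)\Big],\qquad
|B_\sigma-B_t|\le2X^*+\int_t^\sigma|\beta|ds+\Big|\int_t^\sigma\eta\,dW\Big|.
\]
Also $\int_t^\sigma|\beta|ds\le\int_0^\infty\psi\,ds+c\sqrt I$. Absorb the terms in $I$ by Young's inequality, and let $\sigma\uparrow\infty$.
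\end{proof}

With $B=0$ and $X_\infty\le0$, part (i) gives the scalar comparison theorem.

\begin{Lemma}\label{fix}
Let $\Phi$ map a nonempty closed subset of $\Sb^2$ into itself. Suppose that for a constant $L$ and every $t$,
\[
|\Phi(y)_t-\Phi(y')_t|\le L\,\Nc_t\Big[\int_t^\infty|y_s-y'_s|\,dm_s\Big].
\]
Then $\Phi$ has a unique fixed point, and its iterates converge to it.
\end{Lemma}

\begin{proof}
We have $e^{\beta m_t}\int_t^\infty|y_s-y'_s|dm_s\le\beta^{-1}\sup_se^{\beta m_s}|y_s-y'_s|$. By \eqref{doob}, for large $\beta$ the map $\Phi$ is a contraction in the equivalent norm $\|\sup_te^{\beta m_t}|y_t|\|_{L^2}$.
\end{proof}

A \emph{frozen generator} is a generator $g(t,a,z)$ that satisfies the assumptions and does not depend on $y$. An example is $f(t,a,y_t,z)$ for a given $y\in\Sb^2$. For such a $g$ we write
\[
\psi_t=|g(t,\cdot,0)|,\qquad\varpi_t(r,z)=\sup_{\rho(a,b)<r}|g(t,a,z)-g(t,b,z)|.
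\]
Then $\E\int_0^\infty\psi^2\kappa^{-1}dt<\infty$, and hence $\int_0^\infty\psi\,dt\in L^2$. The modulus $\varpi$ need not be small uniformly in $z$. The next lemma makes up for this.

\begin{Lemma}\label{modulus}
There are random variables $\chi_{r,\delta}\ge0$ which, for each $\delta>0$, decrease to $0$ in $L^2$ as $r\downarrow0$, and such that for all $Z\in M^2$ and $t\ge0$,
\[
\int_t^\infty\varpi_s(r,Z_s)\,ds\le\chi_{r,\delta}+c\,\delta\Big(\int_t^\infty\|Z_s\|^2ds\Big)^{2/3}.
\]
\end{Lemma}

\begin{proof}
Put $q_s=\sup_z\{\varpi_s(r,z)-\delta\kappa_s^{1/3}\|z\|^{4/3}\}$ and $\chi_{r,\delta}=\int_0^\infty q_sds$. The inequality follows from H\"older's. Since $\varpi_s(r,z)\le2\psi_s+2\sqrt{\kappa_s}\|z\|$, we have $0\le q_s\le2\psi_s+c_\delta\kappa_s$. For fixed $(s,\omega)$, the supremum can be restricted to a ball that does not depend on $r$. As $r\downarrow0$, the functions $\varpi_s(r,\cdot)$ are equi-Lipschitz and decrease to $0$, so they converge uniformly on that ball. Thus $q_s\downarrow0$, and dominated convergence applies.
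\end{proof}

\section{Existence}

From now on the cost satisfies the following hypothesis.

\begin{Hypothesis}\label{hyp1}
$C:\Lambda\times\Lambda\to\R_+$ is uniformly continuous, and $C(a,b)+C(b,b')\ge C(a,b')$ for all $a,b,b'\in\Lambda$.
\end{Hypothesis}

For finite $\Lambda$ this is Hypothesis 3.1 of \cite{AF}, once the irrelevant diagonal costs are set to zero. Other examples are $C=\rho$ and $C=1+\rho$.

Fix a frozen generator $g$. For $n\ge4$ we consider the penalized system
\begin{equation}\label{pen}
\begin{gathered}
Y^{n,a}_t=\xi(a)+\int_t^\infty g(s,a,Z^{n,a}_s)\,ds+K^{n,a}_\infty-K^{n,a}_t-\int_t^\infty Z^{n,a}_s\,dW_s,\\
K^{n,a}_t=n\int_0^tP^{n,a}_s\,dm_s,\qquad P^{n,a}_s=\big(\Mc Y^n_s(a)-Y^{n,a}_s\big)^+.
\end{gathered}
\end{equation}
Let $S\in S^2$ solve the scalar BSDE with terminal value $|\xi|$ and generator $\psi_t+\sqrt{\kappa_t}\|z\|$.

\subsection{A priori estimates}

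\begin{Lemma}\label{apriori}
System \eqref{pen} has a solution $Y^n\in\Sb^2$ with the following properties.

(i) $|Y^n_t|\le S_t$, $Y^n\le Y^{n+1}$, and $\E\int_0^\infty\|Z^{n,a}\|^2dt\le c$.

(ii) Almost surely, $a\mapsto Y^{n,a}_t$ is uniformly continuous, uniformly in $n$ and $t$.

(iii) Let $Y'^n$ correspond to another frozen generator $g'$. If $|g-g'|(t,a,z)\le e_t$ with $\E\int_0^\infty e_t^2\kappa_t^{-1}dt<\infty$, then $|Y^n_t-Y'^n_t|\le\Nc_t[\int_t^\infty e_sds]$.
\end{Lemma}

\begin{proof}
Let $\mathbb B=\{y\in\Sb^2:|y_t|\le S_t\text{ for all }t\}$. For $y\in\mathbb B$ and $a\in\Lambda$, let $(X^a,Z^a)$ solve the scalar BSDE with terminal value $\xi(a)$ and generator
\[
(x,z)\mapsto g(t,a,z)+n\kappa_t(\Mc y_t(a)-x)^+.
\]
Since $C\ge0$, we have $\Mc y\le S$, and comparison gives $|X^a|\le S$. By Lemma \ref{scalar}(ii),
\[
\E_t\int_t^\infty\|Z^a\|^2ds\le c\,\E_t\Big[(S^*)^2+\Big(\int_0^\infty\psi\,ds\Big)^2\Big].
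\]
The supremum $\Xi$ over $t$ of the right side is a.s.\ finite.

Let $\rho(a,b)<r$. Let $\omega_\xi$ be the modulus of continuity of $\xi$, and $\omega_C$ that of $C$ in its first variable. Then $\Mc y(a)\le\Mc y(b)+\omega_C(r)$. With $X=X^a-X^b-\omega_C(r)$ and $\ell=\Mc y(b)-X^b$,
\[
(\Mc y(a)-X^a)^+-(\Mc y(b)-X^b)^+\le(\ell-X)^+-\ell^+ .
\]
The right side is $X$ multiplied by a factor in $[-1,0]$. Also $g(t,a,Z^a)-g(t,b,Z^b)\le\sqrt{\kappa_t}\|Z^a-Z^b\|+\varpi_t(r,Z^b)$. Lemmas \ref{scalar}(i) and \ref{modulus}, and symmetry in $a,b$, give
\begin{equation}\label{equi}
\sup_t|X^a_t-X^b_t|\le\omega_C(r)+\sup_t\Nc_t[\omega_\xi(r)+\chi_{r,\delta}]+c\,\delta\,\Xi^{2/3}\quad\text{a.s.}
\end{equation}
The right side does not depend on $n$, $y$, $a$ or $b$. By \eqref{doob} and monotonicity in $r$, it tends to $0$ a.s.\ when $r\downarrow0$ and then $\delta\downarrow0$ along rationals. So $(X^a)_{a\in\Lambda_*}$ extends by continuity to an element $\Phi_n(y)$ of $\mathbb B$. By \eqref{equi}, $\Phi_n(y)^a$ is a version of $X^a$ for every $a\in\Lambda$.

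The operator $\Mc$ is $1$-Lipschitz. By Lemma \ref{scalar}(i), $\Phi_n$ therefore satisfies the hypothesis of Lemma \ref{fix} with $L=n$. Its fixed point $Y^n$ solves \eqref{pen} and satisfies (ii) and the bounds in (i). By comparison, $\Phi_n(y)$ is nondecreasing in $y$ and in $n$. Iterating from $y=0$ gives $Y^n\le Y^{n+1}$.

For (iii), let $\Theta\ge0$ solve the scalar BSDE with terminal value $0$ and generator $e_t+\sqrt{\kappa_t}\|z\|$. Let $\Phi_n'$ be the map associated with $g'$. As $\Mc(y'+\Theta)=\Mc y'+\Theta$, comparison shows that $y\le y'+\Theta$ implies $\Phi_n(y)\le\Phi'_n(y')+\Theta$. Iterating from $0$ gives $Y^n\le Y'^n+\Theta$. We conclude by symmetry and Lemma \ref{scalar}(i).
\end{proof}

The next estimate is the origin of \eqref{ls}. Although there are infinitely many target modes, it involves only the integrand $Z^{n,a}$ of the mode under consideration.

\begin{Lemma}\label{penalty}
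Fix $a\in\Lambda$ and put $G^n_t=G(a,Y^n_t;g(t,\cdot,Z^{n,a}_t))$. Then
\[
n\sup_t\E(P^{n,a}_t)^2+n^2\,\E\int_0^\infty(P^{n,a}_t)^2dm_t\le c.
\]
Moreover, for $s<t$,
\begin{equation}\label{approxls}
K^{n,a}_t-K^{n,a}_s\le\int_s^tG^n_u\,du+o^n_{s,t},\qquad\text{where }\E(o^n_{s,t})^2\le c/n.
\end{equation}
\end{Lemma}

\begin{proof}
We have $0\le G^n\le2\psi+2\sqrt\kappa\|Z^{n,a}\|$, so $\E\int_0^\infty(G^n)^2\kappa^{-1}dt\le c$. Let $(R,\eta)$ solve
\begin{equation}\label{R}
-dR_t=\big(G^n_t-n\kappa_tR_t+\sqrt{\kappa_t}\|\eta_t\|\big)dt-\eta_t\,dW_t,\qquad R_\infty=0.
\end{equation}
We claim that $P^{n,a}\le R$. Fix $b\in\Lambda_*$ and put $\Delta=Y^{n,b}-Y^{n,a}-C(a,b)$. The triangle inequality gives
\[
\Mc Y^n(a)\ge\max\{Y^{n,b},\Mc Y^n(b)\}-C(a,b),
\]
and therefore $P^{n,b}-P^{n,a}\le-\Delta$. On $\{\Delta_t>0\}$, the definition of $G$ gives $g(t,b,Z^{n,a}_t)-g(t,a,Z^{n,a}_t)\le G^n_t$. With $\eta'=\one_{\{\Delta>0\}}(Z^{n,b}-Z^{n,a})$, Tanaka's formula yields
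\[
-d\Delta^+_t\le\big(G^n_t-n\kappa_t\Delta^+_t+\sqrt{\kappa_t}\|\eta'_t\|\big)dt-\eta'_t\,dW_t .
\]
Since $\xi\in\bar Q$, we have $\Delta^+_\infty=0$, and so $\Delta^+\le R$ by comparison. Taking the supremum over $b\in\Lambda_*$ proves the claim.

Apply It\^o's formula to $R^2$ and use
\[
2RG^n\le\tfrac n2\kappa R^2+\tfrac2n(G^n)^2\kappa^{-1},\qquad 2R\sqrt\kappa\|\eta\|\le2\kappa R^2+\tfrac12\|\eta\|^2.
\]
For $n\ge4$ this gives
\[
\E R_t^2+\tfrac12\E\int_t^\infty\|\eta\|^2ds+n\,\E\int_t^\infty R^2dm\le c/n,
\]
which implies the first assertion. Finally, by \eqref{R},
\[
K^{n,a}_t-K^{n,a}_s\le n\int_s^tR\,dm=\int_s^tG^n\,du+\Big(R_t-R_s+\int_s^t\sqrt\kappa\|\eta\|du-\int_s^t\eta\,dW\Big).
\]
The last bracket is $o^n_{s,t}$.
\end{proof}

\subsection{Convergence of the penalized sequence}

\begin{Lemma}\label{conv}
The increasing limit $Y=\lim_nY^n$ belongs to $\Sb^2$ and solves \eqref{sys}, \eqref{ls} for the generator $g$.
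\end{Lemma}

\begin{proof}
Fix $a$. The drifts $\beta^n=g(\cdot,a,Z^{n,a})+n\kappa P^{n,a}$ satisfy $\E\int_0^\infty(\beta^n)^2\kappa^{-1}dt\le c$. It\^o's formula and the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities give
\[
\E\Big[\sup_t|Y^{n,a}_t-Y^{l,a}_t|^2+\int_0^\infty\|Z^{n,a}-Z^{l,a}\|^2dt\Big]\le c\Big(\E\int_0^\infty|Y^{n,a}-Y^{l,a}|^2dm\Big)^{1/2}.
\]
The right side tends to $0$ as $n,l\to\infty$, by dominated convergence. Hence $(Y^{n,a},Z^{n,a},K^{n,a})$ converges in $S^2\times M^2\times A^2$, and the limit satisfies the first line of \eqref{sys}. Outside one null set, all the $Y^a$ with $a\in\Lambda_*$ are continuous. Lemma \ref{apriori}(ii) then shows that $Y\in\Sb^2$. Since $P^{n,a}_t\to0$ in $L^2$, the second line of \eqref{sys} holds for $a,b\in\Lambda_*$ and rational $t$. By continuity it holds everywhere.

To prove \eqref{ls}, fix $(t,\omega)$ and $\eps>0$. Since $Y^n\le Y$ and $Y^{n,a}_t\to Y^a_t$, for large $n$ we have
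\[
\{b:\ Y^{n,b}_t-C(a,b)>Y^{n,a}_t-\eps\}\subset\{b:\ Y^b_t-C(a,b)>Y^a_t-2\eps\}.
\]
Thus $\limsup_nG(a,Y^n_t;\varphi)\le G(a,Y_t;\varphi)$ for every $\varphi\in\Uc$. Take $\varphi=g(t,\cdot,Z^a_t)$. Then
\[
G^n_t\le G(a,Y^n_t;\varphi)+2\sqrt{\kappa_t}\|Z^{n,a}_t-Z^a_t\|,\qquad G(a,Y^n_t;\varphi)\le2\psi_t+2\sqrt{\kappa_t}\|Z^a_t\|.
\]
Pass to the limit in \eqref{approxls} along an a.s.\ convergent subsequence, using the reverse Fatou lemma. This gives \eqref{ls} on intervals with rational endpoints, which suffices.
\end{proof}

\begin{Theorem}\label{exist}
Let $\Lambda$ be a separable metric space. Under (H1)--(H3) and Hypothesis \ref{hyp1}, the system \eqref{sys}, \eqref{ls} has a solution.
\end{Theorem}

\begin{proof}
For $y\in\Sb^2$, let $\Phi(y)$ be the solution given by Lemma \ref{conv} for the frozen generator $f(t,a,y_t,z)$. Let $n\to\infty$ in Lemma \ref{apriori}(iii) with $e=\kappa|y-y'|$. This shows that $\Phi$ satisfies the hypothesis of Lemma \ref{fix}. Its fixed point solves \eqref{sys}, \eqref{ls}.
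\end{proof}

\section{Verification theorem}

A strategy starting from mode $a$ at time $t$ is a sequence $\alpha=(\tau_k,\zeta_k)_{k\ge0}$ with $(\tau_0,\zeta_0)=(t,a)$. The $\tau_k$ are nondecreasing stopping times, with $\tau_k<\tau$ or $\tau_k=\infty$ for $k\ge1$, and $\zeta_k$ is an $\Fc_{\tau_k}$-measurable element of $\Lambda$. For finite $s\ge t$ we put
\[
\alpha_s=\zeta_k\ \text{ if }s\in[\tau_k,\tau_{k+1}),\qquad A^\alpha_s=\sum_{k\ge1}C(\zeta_{k-1},\zeta_k)\one_{\{\tau_k\le s\}}.
\]
The strategy is admissible, written $\alpha\in\Ac_a(t)$, if a.s.\ only finitely many $\tau_k$ are finite and $A^\alpha_\infty\in L^2$. For a local generator $h$, the switched BSDE
\begin{equation}\label{switched}
U_s=\xi(\alpha_\infty)-(A^\alpha_\infty-A^\alpha_s)+\int_s^\infty h(u,\alpha_u,U_u,V_u)\,du-\int_s^\infty V_u\,dW_u,\qquad s\ge t,
\end{equation}
is an ordinary scalar BSDE for $U-A^\alpha$. The profit of the strategy is $J_t(\alpha)=U_t-A^\alpha_t$.

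Uniqueness requires that long switches are not cheap, up to a potential.

\begin{Hypothesis}\label{hyp2}
There is $w\in\Uc$ such that for every $r>0$,
\[
\gamma(r):=1\wedge\inf\{C(a,b)+w(b)-w(a):\ \rho(a,b)\ge r\}>0.
\]
\end{Hypothesis}

\begin{Remark}\label{compact}
If $C\ge\rho$, the hypothesis holds with $w=0$. For compact $\Lambda$ it is equivalent to the absence of free loops: $C(a,b)+C(b,a)>0$ for $a\ne b$. Necessity is clear. For sufficiency, take $w(a)=\sum_{j\ge1}2^{-j-1}(C(a,a_j)-C(a_j,a))$. Then $C(a,b)+w(b)-w(a)$ equals
\[
\sum_{j\ge1}2^{-j-1}\Big([C(a,b)+C(b,a_j)-C(a,a_j)]+[C(a_j,a)+C(a,b)-C(a_j,b)]\Big).
\]
Both brackets are nonnegative, and their sum is close to $C(a,b)+C(b,a)$ when $a_j$ is close to $b$. So the series is positive for $a\ne b$, and compactness gives $\gamma(r)>0$. In particular, the strict triangle inequality of \cite[Hypothesis 4.1]{AF} implies our hypothesis.
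\end{Remark}

Replacing $Y$ by $Y+w$, $\xi$ by $\xi+w$, $f(t,a,y,z)$ by $f(t,a,y-w,z)$, and $C(a,b)$ by $C(a,b)+w(b)-w(a)$ preserves the assumptions, admissibility, and conditions \eqref{sys}--\eqref{ls}. It adds $w(a)$ to $J_t(\alpha)$. In the proofs of Theorems \ref{verif} and \ref{count} we may therefore take $w=0$.

\begin{Theorem}\label{verif}
Assume (H1)--(H3) and Hypotheses \ref{hyp1} and \ref{hyp2}. Let $f$ be local, and let $(Y,Z,K)$ satisfy \eqref{sys}. Fix $a\in\Lambda$ and $t\ge0$.

(i) $Y^a_t\ge J_t(\alpha)$ for every $\alpha\in\Ac_a(t)$.

(ii) If \eqref{ls} also holds, then $Y^a_t=\esssup_{\alpha\in\Ac_a(t)}J_t(\alpha)$. It is enough to use strategies whose targets lie in $\Lambda_*$.
\end{Theorem}

\begin{proof}
(i) Suppose first that $\zeta_k\in\Lambda_*$ for $k\ge1$. Only countably many modes are then involved, so we can define $Y^\alpha_s=Y^{\alpha_s}_s$, $Z^\alpha_s=Z^{\alpha_s}_s$ and $K^\alpha_s=\int_t^sdK^{\alpha_u}_u$. Put
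\[
B_s=\sum_{k\ge1}\big(Y^{\zeta_{k-1}}_{\tau_k}-Y^{\zeta_k}_{\tau_k}+C(\zeta_{k-1},\zeta_k)\big)\one_{\{\tau_k\le s\}}.
\]
This process is nondecreasing because $Y\in\bar Q$. We have $Y^a_t=Y^\alpha_t-A^\alpha_t+B_t$, $Y^\alpha_\infty=\xi(\alpha_\infty)$, and
\begin{equation}\label{along}
dY^\alpha_s=-h(s,\alpha_s,Y^\alpha_s,Z^\alpha_s)\,ds-dK^\alpha_s+d(A^\alpha_s-B_s)+Z^\alpha_s\,dW_s.
\end{equation}
Lemma \ref{scalar}(i), applied to $U-Y^\alpha$ and to $Y^\alpha-U$, gives
\begin{equation}\label{gap}
0\le Y^a_t-J_t(\alpha)\le B_t+\Nc_t[K^\alpha_\infty+B_\infty-B_t].
\end{equation}

For a general $\alpha$, replace each $\zeta_k$, $k\ge1$, by the first point of $\Lambda_*$ within a distance $r_k\le1/j$ of it. Since $C$ is uniformly continuous, the $r_k$ can be chosen so that the cost of the $k$-th switch changes by at most $2^{-k}/j$. By stability, the profits of these strategies converge to $J_t(\alpha)$ as $j\to\infty$.

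\smallskip
(ii) Let $\psi$, $\varpi$ and $\chi$ refer to the frozen generator $g(s,b,z)=h(s,b,Y^b_s,z)$. By \eqref{ls}, $K^b$ has a density $\dot K^b$, and $g(s,b,Z^b_s)+\dot K^b_s$ lies between $g(s,b,Z^b_s)$ and $\sup_{b'}g(s,b',Z^b_s)$. Hence
\begin{equation}\label{drift}
|g(s,b,Z^b_s)+\dot K^b_s|\le\psi_s+\sqrt{\kappa_s}\|Z^b_s\|,\qquad \dot K^b_s\le2\psi_s+2\sqrt{\kappa_s}\|Z^b_s\|.
\end{equation}

\emph{Step 1: a strategy that ignores short switches.} Fix $r>0$ and $0<\eps<\gamma(r)/2$. Suppose that $(\tau_{k-1},\zeta_{k-1})$ has been defined. On $\{\rho(\zeta_{k-1},a_j)\ge r\}$ put
\[
\theta_{k,j}=\inf\big\{s\in[\tau_{k-1},\tau):\ Y^{a_j}_s-C(\zeta_{k-1},a_j)\ge Y^{\zeta_{k-1}}_s-\eps2^{-k}\big\},
\]
with $\inf\emptyset=\infty$, and put $\theta_{k,j}=\infty$ elsewhere. The infimum $\theta_k=\inf_j\theta_{k,j}$ need not be attained. We therefore choose an integer $N_k$ so large that $\tau_k:=\min_{j\le N_k}\theta_{k,j}$ satisfies
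\[
\E[m_{\tau_k}-m_{\theta_k}]\le\eps2^{-k}.
\]
If $\tau_k<\infty$, let $\zeta_k$ be the first $a_j$ that attains this minimum. Otherwise let $\zeta_k=\zeta_{k-1}$.

\emph{Step 2: admissibility.} The $k$-th switch costs at least $\gamma(r)$ and adds at most $\eps2^{-k}$ to $B$. So $B_\infty\le\eps$, and $A^\alpha-B$ is nondecreasing and at least $A^\alpha/2$. Keep only the first $N$ switches, and apply Lemma \ref{scalar}(ii) to \eqref{along}, using \eqref{drift} and $|Y^\alpha|\le\sup_s|Y_s|$. The resulting bound does not depend on $N$. Hence $A^\alpha_\infty\in L^2$, the number of switches is a.s.\ finite, and
\begin{equation}\label{energy}
\E\int_t^\infty\big(\|Z^\alpha_s\|^2+(\dot K^\alpha_s)^2\kappa_s^{-1}\big)ds\le c,
\end{equation}
where $c$ does not depend on $r$ or $\eps$.

\emph{Step 3: the loss is small.} Let $s\in[\tau_{k-1},\theta_k)$ with $s<\tau$. Every $b\in\Lambda_*$ such that $Y^b_s-C(\zeta_{k-1},b)>Y^{\zeta_{k-1}}_s-\eps2^{-k}$ satisfies $\rho(\zeta_{k-1},b)<r$. By \eqref{ls}, $\dot K^\alpha_s\le\varpi_s(r,Z^\alpha_s)$ for a.e.\ such $s$. After $\tau$ the density vanishes. The remaining intervals $[\theta_k,\tau_k)$ have total $dm$-mass $\ell\le m_\infty$, and $\E\ell\le\eps$. Lemma \ref{modulus} and the Cauchy--Schwarz inequality give
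\[
K^\alpha_\infty\le\chi_{r,\delta}+c\,\delta\Big(\int_t^\infty\|Z^\alpha\|^2ds\Big)^{2/3}+\ell^{1/2}\Big(\int_t^\infty(\dot K^\alpha)^2\kappa^{-1}ds\Big)^{1/2}.
\]
We have $\|\ell^{1/2}\|_{L^6}\le c\,\eps^{1/6}$. By \eqref{gap}, \eqref{energy} and H\"older's inequality,
\[
\|Y^a_t-J_t(\alpha)\|_{L^{3/2}}\le c\big(\|\chi_{r,\delta}\|_{L^2}+\delta+\eps^{1/6}\big).
\]
Choosing $\delta$, then $r$, then $\eps$ makes the right side arbitrarily small.
\end{proof}

\begin{Theorem}\label{unique}
Let $\Lambda$ be a separable metric space. Under (H1)--(H3) and Hypotheses \ref{hyp1} and \ref{hyp2}, the system \eqref{sys}, \eqref{ls} has exactly one solution.
\end{Theorem}

\begin{proof}
Frozen generators are local, so Theorem \ref{verif} gives uniqueness for them. Every solution $Y$ is therefore a fixed point of the map $\Phi$ in the proof of Theorem \ref{exist}, and this fixed point is unique. The semimartingale $Y^a$ determines $Z^a$ and $K^a$.
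\end{proof}

The solution is the limit of the finite systems.

\begin{Corollary}
Under the assumptions of Theorem \ref{unique}, let $f$ be local, and let $Y^{(n)}$ be the solution for the set of modes $\Lambda_n=\{a_1,\dots,a_n\}$. Then $Y^{(n),a}_t\uparrow Y^a_t$ a.s.\ for all $a\in\Lambda_*$ and $t\ge0$.
\end{Corollary}

\begin{proof}
By Theorem \ref{verif}, $Y^{(n),a}_t$ is the essential supremum of $J_t$ over $\Lambda_n$-valued strategies. Given a strategy $\alpha$ with targets in $\Lambda_*$, cancel its first switch out of $\Lambda_n$ and all later switches. The new strategy has smaller costs, and a.s.\ it equals $\alpha$ for large $n$. By stability, its profit tends to $J_t(\alpha)$.
\end{proof}

We now determine when the Skorokhod condition is sufficient. We need a lemma on maxima of countably many semimartingales.

\begin{Lemma}\label{max}
Let $\Lambda$ be compact and countable. Let $(X^a_t)$ be bounded and continuous on $[0,\infty]\times\Lambda$, and put $D_t=\max_aX^a_t$. Suppose that each $X^a$ is the sum of a square integrable martingale and a continuous adapted process $B^a$ of integrable variation, with $\one_{\{X^a=D\}}dB^a\ge0$. Then $\E D_\sigma\le\E D_{\sigma'}$ for all stopping times $\sigma\le\sigma'$.
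\end{Lemma}

\begin{proof}
Call a compact set $F\subset\Lambda$ \emph{good} if $\E D_\sigma\le\E D_{\sigma'}$ whenever $D=\max_{a\in F}X^a$ on $[\sigma,\sigma')$. The empty set is good. We first prove the following claim: if, for some $a\in\Lambda$, all the sets $F_n=\{b\in F:\rho(a,b)\ge1/n\}$ are good, then $F$ is good.

Let $\sigma,\sigma'$ be as in the definition for $F$. Put $N=D-X^a\ge0$ and $s_0=\sigma$, and for $\eps>0$ let
\[
t_k=\sigma'\wedge\inf\{t\ge s_k:N_t\ge2\eps\},\qquad s_{k+1}=\sigma'\wedge\inf\{t\ge t_k:N_t\le\eps\}.
\]
By continuity, $s_k=\sigma'$ for large $k$. On $[t_k,s_{k+1})$ we have $N>\eps$. By uniform continuity, $D=\max_{b\in F_n}X^b$ on this interval for all $n\ge n(\omega)$. Stop at the first time this equality fails, use that $F_n$ is good, and let $n\to\infty$. This gives $\E[D_{s_{k+1}}-D_{t_k}]\ge0$.

Next, $N_{t_k}-N_{s_k}\ge0$ for all $k$ but at most one, and for that one it is at least $-2\eps$. Summing over $k$ gives
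\[
\E[D_{\sigma'}-D_\sigma]\ge\E\int_\sigma^{\sigma'}H^\eps\,dB^a-2\eps,\qquad H^\eps=\sum_k\one_{[s_k,t_k)}.
\]
On $[\sigma,\sigma')$ we have $\one_{\{N=0\}}\le H^\eps\le\one_{\{N<2\eps\}}$. As $\eps\to0$, the right side tends to $\E\int_\sigma^{\sigma'}\one_{\{N=0\}}dB^a\ge0$. The claim is proved.

Consider the open sets all of whose compact subsets are good. This class is stable under unions of chains, so it has a maximal element $O$. Suppose that $O\ne\Lambda$. The countable compact set $\Lambda\setminus O$ has an isolated point $a$, and $O\cup\{a\}$ is open. By the claim, all its compact subsets are good, which contradicts maximality. Hence $\Lambda$ is good.
\end{proof}

\begin{Theorem}\label{count}
Let $\Lambda$ be compact. Assume Hypothesis \ref{hyp1}, $C(a,a)=0$ for all $a$, and $C(a,b)+C(b,a)>0$ for $a\ne b$.

(i) If $\Lambda$ is finite or countable, then for all data satisfying (H1)--(H3) the system \eqref{sys}--\eqref{sko} has exactly one solution. It is the solution of Theorem \ref{unique}.

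(ii) If $\Lambda$ is uncountable, there are bounded deterministic data satisfying (H1)--(H3), with $\tau=1$ and $f=f(t,a)$, for which \eqref{sys}--\eqref{sko} has infinitely many solutions.
\end{Theorem}

\begin{proof}
By Remark \ref{compact} and the reduction to $w=0$, we may assume that $C(a,b)>0$ for $a\ne b$. Then $\bar C(a,b)=\max\{C(a,b),C(b,a)\}$ is a metric that defines the topology of $\Lambda$. Every element of $\bar Q$ is $1$-Lipschitz for $\bar C$. Solutions of \eqref{sys} are therefore jointly continuous in $(t,a)$.

(i) By compactness, \eqref{ls} implies \eqref{sko}. Conversely, let $(Y',Z',K')$ solve \eqref{sys}--\eqref{sko}. Let $(Y,Z,K)$ solve \eqref{sys}, \eqref{ls} for the frozen generator $g(t,a,z)=f(t,a,Y'_t,z)$. By Theorem \ref{verif}, $\Delta=Y'-Y\ge0$. It suffices to show that $\Delta=0$, for then $Y'$ satisfies \eqref{ls}.

For large $N$, stop all processes at $\sigma_N=\inf\{t:|Y_t|+|Y'_t|+\int_0^t\psi\,ds\ge N\}$. For $\delta>0$ put
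\[
X^a_t=e^{m_t}(\Delta^a_t)^2+\delta\Big(e^{Y'^a_t}+e^N\int_0^t(\psi_s+\kappa_s)ds\Big),\qquad D_t=\max_aX^a_t .
\]
Suppose that $Y'^a_t=Y'^b_t-C(a,b)$ for some $b\ne a$. Then $Y'^b_t>Y'^a_t$, and $\Delta^b_t\ge\Delta^a_t$ because $Y_t\in\bar Q$. So $X^b_t>X^a_t$. By \eqref{sko}, it follows that $dK'^a$ does not charge $\{X^a=D\}$. On this set, the finite variation part of $X^a$ is bounded below by
\[
e^{m}\big(\sqrt\kappa\,\Delta^a-\|Z'^a-Z^a\|\big)^2dt+\delta\Big(e^{Y'^a}\big(\tfrac12\|Z'^a\|^2-\sqrt\kappa\|Z'^a\|-\psi\big)+e^N(\psi+\kappa)\Big)dt\ \ge\ 0 .
\]
Apply Lemma \ref{max} between $t$ and $\infty$. Let $\delta\to0$ and then $N\to\infty$. We obtain $\E[e^{m_t}|\Delta_t|^2]\le\E[e^{m_\infty}|\Delta_\infty|^2]=0$.

(ii) The space $\Lambda$ contains a nonempty perfect set. In it, choose a dyadic family of nested closed balls such that those of generation $n$ are disjoint and have $\bar C$-diameter at most $3^{-n}$. This defines an injection $\iota$ of the middle-thirds Cantor set $\mathcal K$ into $\Lambda$, with $\bar C(\iota(s),\iota(t))\le3|s-t|$.

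Put $y_t=-C(\cdot,\iota(t))\in\bar Q$ for $t\in\mathcal K$, and interpolate linearly on the gaps of $\mathcal K$. Since $\bar Q$ is convex, $y$ is a $3$-Lipschitz path in $\bar Q$. Let $\xi=y_1$. Let $f(t,\cdot)=-\partial_ty_t$ on the gaps, and $f=0$ on $\mathcal K$. If $\nu$ is any finite atomless measure on $\mathcal K$, then
\[
Y^a_t=y_t(a)+\nu((t,1]),\qquad Z^a=0,\qquad K^a_t=\nu([0,t])
\]
solves \eqref{sys}. For $t\in\mathcal K$ we have $Y^a_t=Y^{\iota(t)}_t-C(a,\iota(t))$, and $\iota(t)=a$ for at most one $t$. Hence \eqref{sko} holds.
\end{proof}

\section{Application to optimal switching and singular control}

Let $l(t,a)\in\R$ and $\mu(t,a)\in\R^p$ be progressive, bounded and uniformly continuous in $a$, and zero for $t\ge\tau$. With $\kappa$ as in (H2), assume that
\[
\|\mu(t,a)\|\le\sqrt{\kappa_t},\qquad\E\int_0^\tau\kappa_t^{-1}|l(t,\cdot)|^2dt<\infty,
\]
and let $\xi$ be as in (H3). Then (H1)--(H3) hold for
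\begin{equation}\label{lin}
f(t,a,z)=l(t,a)+\langle\mu(t,a),z\rangle.
\end{equation}
For a progressive $\Lambda$-valued process $\nu$, let $\E^\nu$ be the expectation under the probability whose density is the stochastic exponential of $\int_0^\tau\mu(t,\nu_t)dW_t$.

When $\Lambda$ is complete and $C=\rho$, we also consider \emph{singular controls} starting from $a$. These are the right-continuous adapted $\Lambda$-valued processes $\nu$, stopped at $\tau$, whose length $L(\nu)=\rho(a,\nu_0)+\mathrm{Var}_{[0,\tau]}(\nu)$ belongs to $L^2$. On $\{\tau=\infty\}$, $\nu_\tau$ denotes the limit of $\nu$. For $\Lambda=\R^n$ these are the usual controls of finite variation, and the constraint in \eqref{sys} reads $\|\nabla_aY_t\|\le1$. No convexity in $a$ and no Markov property is assumed.

\begin{Theorem}
Assume Hypotheses \ref{hyp1} and \ref{hyp2}, and let $Y$ be the unique solution of \eqref{sys}, \eqref{ls} for the generator \eqref{lin}. Then
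\[
Y^a_0=\sup_{\alpha\in\Ac_a(0)}\E^\alpha\Big[\xi(\alpha_\tau)+\int_0^\tau l(t,\alpha_t)\,dt-A^\alpha_\infty\Big].
\]
If $\Lambda$ is complete and $C=\rho$, then also
\[
Y^a_0=\sup_\nu\E^\nu\Big[\xi(\nu_\tau)+\int_0^\tau l(t,\nu_t)\,dt-L(\nu)\Big],
\]
where $\nu$ runs over the singular controls starting from $a$.
\end{Theorem}

\begin{proof}
\emph{Step 1: switching.} For the generator \eqref{lin}, equation \eqref{switched} is linear. By Girsanov's theorem, the first expectation equals $J_0(\alpha)$. The first formula follows from Theorem \ref{verif}.

\emph{Step 2: singular control.} An admissible strategy is a singular control of length at most $A^\alpha_\infty$. So the second supremum is at least $Y^a_0$.

Conversely, let $\nu$ be a singular control and $\eps>0$. Starting from $(\tau_0,\zeta_0)=(0,a)$, put
\[
\tau_k=\inf\{s\in[\tau_{k-1},\tau):\ \rho(\nu_s,\zeta_{k-1})>\eps\},\qquad\zeta_k=\nu_{\tau_k}\ \text{ if }\tau_k<\infty.
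\]
Each switch has length at least $\eps$, and $A^\alpha_\infty+\rho(\alpha_\tau,\nu_\tau)\le L(\nu)$. Hence $\alpha$ is admissible. As $\xi$ is $1$-Lipschitz,
\[
\xi(\alpha_\tau)-A^\alpha_\infty\ge\xi(\nu_\tau)-L(\nu).
\]
By Step 1, $Y^a_0$ is therefore at least the initial value of the scalar BSDE with terminal value $\xi(\nu_\tau)-L(\nu)$ and generator $f(t,\alpha_t,z)$. We have $\rho(\alpha_t,\nu_t)\le\eps$ for $t<\tau$. By stability, this initial value converges to the profit of $\nu$ as $\eps\to0$.
\end{proof}

The proof of Theorem \ref{verif} constructs nearly optimal strategies from $Y$. We do not claim that the suprema are attained.

\end{document}
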